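# Rank-based estimation of extreme quantiles on multivariate critical layers: asymptotic normality and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T_i$ denote the $i$-th component of a risk vector conditioned to lie on a critical layer. We estimate the $(1-p_n)$-quantile of $T_i$, with $p_n\to0$, under an Archimedean copula whose generator is unknown and regularly varying at 1 with index $\rho\in[1,\infty)$. Let $m_n$ be the expected number of observations of the $i$-th margin above this quantile. If $m_n\to\infty$, which covers $p_n=n^{-\delta}$ for every $\delta<\rho$, an order statistic selected from the ranks is asymptotically normal at rate $\sqrt{m_n}$. This requires the von Mises condition, with any real index, but no second-order condition and no tuning parameter. For a heavy-tailed margin, an extrapolated version is asymptotically normal at smaller levels under a single second-order condition. The variance factor is explicit: it equals 1 for $\rho=1$ and is smaller than 1 for $\rho>1$. When the inverse generator is completely monotone, the rates are minimax over Hall-type classes. For $\delta>\rho$, no estimator is consistent under the von Mises condition alone.

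**Keywords:** Multivariate return levels, critical layers, extreme quantile, Kendall process, minimax rate.

## 1 Introduction

**Critical layers and multivariate return levels.** A flood or a storm is described by several dependent variables $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, with joint distribution function $F$. Salvadori et al. (2011) group events of equal severity into the *critical layers* $\partial L(\alpha)=\{\mathbf x:F(\mathbf x)=\alpha\}$, $\alpha\in(0,1)$. The contribution of one risk to such a scenario is $T_i=[X_i\mid\mathbf X\in\partial L(\alpha)]$. Its $(1-p)$-quantile $x_p^i$ is the multivariate return level of Di Bernardino et al. (2015).

Throughout, the margins $F_1,\dots,F_d$ are continuous and the copula is Archimedean with generator $\phi$, where $\phi(1)=0$ and $\phi(0)=\infty$. We assume that
$$g(y):=\phi(1-y)\ \text{ is regularly varying at }0\text{ with index }\rho\in[1,\infty).$$
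The upper tail is asymptotically dependent if $\rho>1$ and asymptotically independent if $\rho=1$ (Charpentier and Segers (2009)). The distribution function of $T_i$ is (Brechmann (2014))
$$F_i(x\mid\alpha)=\big(1-\phi(F_i(x))/\phi(\alpha)\big)_+^{d-1}.\tag{1}$$

**Existing results at extreme levels.** The closest work is Di Bernardino and Palacios-Rodríguez (2016), henceforth DP. They estimate $x^i_{p_n}$, with $p_n\to0$, by $X^i_{n-\lfloor k_U\rfloor,n}\,d_n^{\hat\gamma_i/\hat\rho}$. Here $d_n=k_0/(np_n)$ for an intermediate sequence $k_0$, and
$$k_U=n\,g^{-1}\big(\{1-(1-k_0/n)^{1/(d-1)}\}\phi(\alpha)\big).$$
The marginal tail index $\gamma_i$ and the index $\rho$ are estimated from $k_1$ and $k_2$ upper observations. Theorem 3.1 of DP states asymptotic normality at the rate
$$v_n=\min\big\{\sqrt{k_U},\ \sqrt{k_1\wedge k_2}/\log d_n\big\}.\tag{2}$$
We know of no sharper limit theorem for this quantity. Later work treats other extreme multivariate risk measures (Di Bernardino and Palacios-Rodríguez (2017), Di Bernardino and Prieur (2018)).

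**Proposal of the present work.** The theorem of DP leaves three points open.

*i)* The sequence $k_U$ depends on the unknown generator. DP outline a plug-in version based on $\hat k_U/k_U\to1$, but do not determine the fluctuations of this ratio.

*ii)* The theorem needs $\rho>1$, $\gamma_i>0$, a twice differentiable generator, and second-order conditions on both the margin and the tail copula.

*iii)* The rate (2) is limited by the second-order parameters, and no lower bound is available.

We prove a Central Limit Theorem for estimators computed from the data alone, for every $\rho\in[1,\infty)$ and with no smoothness assumption on $\phi$. When the target lies within the range of the marginal sample, no second-order condition is needed and $\gamma_i$ may have any sign. Beyond that range we assume $\gamma_i>0$ and one second-order condition. In the setting of DP, under the mild conventions of Proposition 3.2, our rate is never slower than (2), and it can be faster by a power of $n$. For completely monotone $\phi^{-1}$ we prove a matching lower bound.

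Several ingredients are borrowed. Recovering $\phi$ from the Kendall distribution is due to Genest and Rivest (1993); see Genest et al. (2011), and Dietrich and Trutschnig (2026) for recent consistency results. We write this estimator in the form used for truncated data (Lynden-Bell (1971), Woodroofe (1985); for extremes, Worms and Worms (2016)). Kendall's process was studied on the $\sqrt n$ scale by Barbe et al. (1996), whereas we need it at levels tending to 1. Expressing a conditional quantile as a marginal quantile at an adjusted level appears in DP and, for CoVaR, in Nolde et al. (2022). The extrapolation follows Hill (1975) and Weissman (1978). The lower bound adapts the two-point method of Hall and Welsh (1984) and Novak (2014).

**Organization of the paper.** Section 2 defines the estimators. Section 3 contains the main theorem and the comparison with DP. Section 4 deals with optimality. All proofs are in the Supporting Information.

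## 2 Proposed estimators for the multivariate return level

### 2.1 Position of $x^i_{p_n}$ in the marginal sample

Let $p_n\to0$, and write $Q(y)=F_i^{\leftarrow}(1-y)$ and $q_n=1-(1-p_n)^{1/(d-1)}$. By (1),
$$x^i_{p_n}=Q(m/n),\qquad\text{where } m=m_n:=n\,g^{-1}\big(q_n\phi(\alpha)\big).\tag{3}$$
Thus $m$ is the expected number of observations of $X_i$ above the target. If $p_n=n^{-\delta}$, then $m=n^{1-\delta/\rho+o(1)}$. Under tail dependence, a level $p_n$ far below $1/n$ can therefore correspond to a point well inside the marginal sample. The difficulty is that $m$ is unknown.

### 2.2 Estimators with and without extrapolation

Let $(X^1_h,\dots,X^d_h)$, $h=1,\dots,n$, be i.i.d. copies of $\mathbf X$, with order statistics $X^i_{1,n}\le\dots\le X^i_{n,n}$. Fix any $j\ne i$ and put
$$I_h=\#\{h':X^i_{h'}\ge X^i_h\},\qquad N_h=\#\{h':X^i_{h'}\ge X^i_h\ \text{or}\ X^j_{h'}\ge X^j_h\}.$$
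With $J=\lfloor n(1-\alpha)\rfloor$, define
$$R_l=\#\{h:I_h\le l\le N_h\},\qquad \hat\Lambda_l=\sum_{l<l'\le J}\frac1{R_{l'}}.$$
Almost surely $1\le R_l\le l$. The sum $\hat\Lambda_l$ estimates $\log\{\phi(\alpha)/g(l/n)\}$. Our first estimator has no tuning parameter:
$$\hat m=\min\{l\ge1:\hat\Lambda_l\le\log(1/q_n)\},\qquad \tilde x^i_{p_n}=X^i_{n-\hat m,n}.\tag{4}$$

The second estimator extrapolates from an integer $k$. Let
$$\hat\gamma_i=\frac1k\sum_{l=0}^{k-1}\log\frac{X^i_{n-l,n}}{X^i_{n-k,n}},\qquad\hat\rho=\frac1k\sum_{l=1}^k\frac l{R_l},$$
and
$$\hat x^i_{p_n}=X^i_{n-k,n}\big(e^{-\hat\Lambda_k}/q_n\big)^{\hat\gamma_i/\hat\rho}.\tag{5}$$

## 3 Asymptotic normality

Put $a=1/\rho$. For $\rho>1$, let $\nu$ be the image of the measure $(1-a)\,dz\,dw$ on $(0,\infty)\times(0,1)$ under
$$(z,w)\mapsto(u,v,z)=\big(zw^a,\ z(1-w)^a,\ z\big).$$
For $\rho=1$, let $\nu$ be Lebesgue measure on the two half-lines $\{(u,\infty,\infty)\}$ and $\{(\infty,v,\infty)\}$. With $\pi(x)=(1-x^\rho)_+$, define
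$$f_t(u,v,z)=\mathbf 1\{z\le t\}-(1-a)\{\pi(u/t)+\pi(v/t)-\pi(z/t)\},$$
$$\xi=\mathbf 1\{u\le1\}-\rho\int_1^\infty f_t\,\frac{dt}{t^2},\qquad \zeta=\Big(\log\frac1u-1\Big)\mathbf 1\{u\le1\}-\rho\int_0^1f_t\,\frac{dt}t .$$

**Proposition 3.1** (Variance factor). *We have $\int\xi^2d\nu=\int\zeta^2d\nu=\sigma^2_\rho$, where*
$$\sigma_\rho^2=1-2\,\frac{\rho-1}{\rho+1}\left[\int_0^1\big\{(1+t)^{1/\rho}-1\big\}\Big(\frac{2\rho-1}t+\frac3{2\rho+1}\Big)dt-\frac{3\rho}{2\rho+1}\right].$$
*Moreover $\sigma_1^2=1$, and $0<\sigma_\rho^2<1$ for every $\rho>1$.*

For instance, $\sigma_2^2\approx0.81$, and $\sigma^2_\rho\to4-\pi^2/3\approx0.71$ as $\rho\to\infty$.

The *von Mises condition* with index $\gamma_i\in\mathbb R$ requires that, near the right endpoint, $F_i$ is twice differentiable, $F_i'>0$ and $\{(1-F_i)/F_i'\}'\to\gamma_i$.

For extrapolation we take $\gamma_i>0$ and $Q>0$ near 0, and we set
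$$\gamma^T=\gamma_i/\rho,\qquad r(y)=\log Q(y)+\gamma^T\log g(y).$$
The function $r$ is constant exactly when $x^i_p$ is proportional to $\{1-(1-p)^{1/(d-1)}\}^{-\gamma^T}$. The next assumption therefore concerns $T_i$ itself, and not the margin and the copula separately.

**Assumption 3.1** (Second-order condition on $T_i$). *The functions $r_n(t)=\sqrt k\,\{r(kt/n)-r(k/n)\}$ satisfy $|r_n(t)|\le C(1+\log(1/t))$ for $0<t\le1$ and all large $n$. Moreover $r_n(t_n)\to0$ whenever $t_n\to1$.*

**Theorem 3.1** (Asymptotic normality). *Let $\rho\in[1,\infty)$ and $p_n\to0$. The level $\alpha$ may depend on $n$, provided it stays bounded away from 0.*

*i) Suppose that $m\to\infty$. For any continuous margin,*
$$\sqrt m\left(\frac{1-F_i(\tilde x^i_{p_n})}{1-F_i(x^i_{p_n})}-1\right)\xrightarrow dN(0,\sigma_\rho^2).$$
*If $F_i$ satisfies the von Mises condition with index $\gamma_i\in\mathbb R$, then*
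$$\sqrt m\,\frac{F_i'(x^i_{p_n})}{1-F_i(x^i_{p_n})}\big(\tilde x^i_{p_n}-x^i_{p_n}\big)\xrightarrow dN(0,\sigma_\rho^2).$$
*For $\gamma_i>0$ this reads $\sqrt m\,(\tilde x^i_{p_n}/x^i_{p_n}-1)\xrightarrow dN(0,\gamma_i^2\sigma_\rho^2)$.*

*ii) Suppose that $\gamma_i>0$, $k\to\infty$, $k/J\to0$, and that Assumption 3.1 holds. Let $L_n=\log(k/m)\ge0$ converge to $L\in[0,\infty]$, and put*
$$b_n=\frac1{\gamma_i}\Big\{L_n\int_0^1r_n(t)\,dt-r_n(m/k)\Big\}=O(1+L_n).$$
*Then*
$$\frac1{1+L_n}\left(\frac{\sqrt k}{\gamma_i}\log\frac{\hat x^i_{p_n}}{x^i_{p_n}}-b_n\right)\xrightarrow dN(0,\sigma^2_{\rho,L}).$$
*Here $\sigma^2_{\rho,0}=\sigma^2_{\rho,\infty}=\sigma_\rho^2$, and $\sigma^2_{\rho,L}=(1+L)^{-2}\int(\xi+L\zeta)^2d\nu\le\sigma^2_\rho$ for finite $L$.*

The term $b_n$ can be dropped if the constant $C$ in Assumption 3.1 can be replaced by a null sequence. If $1+L_n=o(\sqrt k)$, the logarithm can be replaced by $\hat x^i_{p_n}/x^i_{p_n}-1$.

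**Corollary 3.1** (Confidence interval for any continuous margin). *Suppose that $m\to\infty$, and let $c>0$. Put $\check\rho=\hat m/R_{\hat m}$ and $l_\pm=\lfloor\hat m\pm c\,\sigma_{\check\rho}\sqrt{\hat m}\rfloor$. Then, with $\Phi$ the standard normal distribution function,*
$$\mathbb P\big(X^i_{n-l_+,n}\le x^i_{p_n}\le X^i_{n-l_-,n}\big)\to2\Phi(c)-1.$$

**Remark 3.1.** If $\phi$ were known, one could use $X^i_{n-\lfloor m\rfloor,n}$ in case *i)*. In case *ii)* with $L=\infty$, one could use the estimator of DP with the true $\rho$ and $k_U=k_1=k$. Under the classical conditions, both have variance factor 1 (de Haan and Ferreira (2006), Theorems 2.2.1 and 4.3.8). Our estimators match this variance for $\rho=1$ and improve on it for every $\rho>1$. Genest and Segers (2010) found a similar benefit of ranks for the empirical copula.

**Proposition 3.2** (Comparison with DP). *Let $\alpha$ be fixed, $\rho>1$ and $\gamma_i>0$. Let $k_1,k_2$ be intermediate sequences satisfying the following conditions of DP.*

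1. *The survival copula $\bar C$ and the tail copula $\Lambda_U$ of $(X_i,X_j)$ satisfy $\Lambda_U(u,v)-t\bar C(u/t,v/t)=O(A_\rho(t))$ uniformly on $[0,1]^2$ as $t\to\infty$, and $\sqrt{k_2}A_\rho(n/k_2)\to0$.*
2. *As $y\to0$, $\sup_{0<t\le1}|t^{\gamma_i}Q(yt)/Q(y)-1|=O(|A_i(1/y)|)$, where $|A_i|$ is regularly varying with index $\tau_i<0$, and $\sqrt{k_1}A_i(n/k_1)\to\lambda_0\in\mathbb R$.*

*Take $A_\rho$ nonincreasing, as in all examples of DP. If $\lambda_0\neq0$, assume also the limit form of Condition 2 from which their bias term derives:*
$$\frac{t^{\gamma_i}Q(yt)/Q(y)-1}{A_i(1/y)}\to\frac{t^{-\tau_i}-1}{\tau_i},\qquad t>0.$$
*Then Assumption 3.1 holds with $k=k_1\wedge k_2$. Under the von Mises condition, Theorem 3.1 therefore provides the rate*
$$v_n^*=\frac{\sqrt{k\vee m}}{1+\log_+(k/m)}.$$
*If $d_n>1$, then $v_n=O(v_n^*)$. If in addition $m\ge k$, then $v_n/v_n^*\le\sqrt{k/m}/\log d_n$.*

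**Example 3.1.** Take a Gumbel copula with parameter 4, $F_i(x)=1-(1+x)^{-4}$ and $p_n=1/n$. The values $\rho=4$ and $\gamma_i=1/4$ are close to those fitted to the rainfall data of DP. Condition 2 forces $k_1=O(n^{1/3})$, so that $v_n=o(n^{1/6})$. The estimator (4) converges at rate $\sqrt m\asymp n^{3/8}$.

## 4 Optimality of the rates

In this section $\alpha$ and $\phi$ are fixed. Choose $\beta,B>0$ and $0<\gamma_-<\gamma_+$. Let $\mathcal P$ be the class of laws with generator $\phi$ and continuous margins such that $Q(1/2)>0$ and, for some $\gamma_i\in[\gamma_-,\gamma_+]$,
$$|r(y)-r(y')|\le B\,y^\beta\log(y/y'),\qquad0<y'<y\le1/2.$$
Put
$$\kappa_n=\big\lceil n^{2\beta/(2\beta+1)}\big\rceil,\qquad\varepsilon_n=\frac{1+\log_+(\kappa_n/m)}{\sqrt{\kappa_n\vee m}}.$$
Let $x_n^*$ be the estimator (4) if $\hat m\ge\kappa_n$, and the estimator (5) with $k=\kappa_n$ otherwise. It uses $\beta$ but not $\phi$. An undefined or nonpositive estimate counts as an infinite error.

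**Theorem 4.1** (Minimax rate). *Let $p_n\to0$ be arbitrary.*

*i) We have $\displaystyle\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(|\log(x_n^*/x^i_{p_n})|>t\varepsilon_n\big)=0$.*

*ii) If $\phi^{-1}$ is completely monotone, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check x_n}\ \sup_{P\in\mathcal P}P\big(|\log(\check x_n/x^i_{p_n})|\ge c\,\varepsilon_n\big)\ge\tfrac14 .$$
*The infimum is over all estimators, including those that use $\phi$.*

Complete monotonicity holds for the Gumbel, Joe and independence copulas, and for the Clayton and Frank copulas with positive parameter. The next result shows that some condition such as Assumption 3.1 is needed beyond the range of the sample.

**Theorem 4.2** (Limit of the von Mises condition). *Suppose that $\liminf m_n=0$, and let $\gamma_i>0$. For every sequence of estimators $\check x_n$, there is a law with generator $\phi$, whose $i$-th margin satisfies the von Mises condition with index $\gamma_i$, under which $\check x_n/x^i_{p_n}$ does not converge to 1 in probability.*

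**Conclusions.** For $p_n=n^{-\delta}$ and $\delta<\rho$, the von Mises condition suffices for asymptotic normality. For $\delta>\rho$, it does not even suffice for consistency. Over the classes above with completely monotone $\phi^{-1}$, ignorance of the generator has no effect on the rate. We do not claim that $\sigma^2_\rho$ is the smallest possible variance. Adaptation to $\beta$ and extrapolation for $\gamma_i\le0$ are not treated.

# Supporting Information

**Notation.** Put
$$U_h=1-F_i(X^i_h),\qquad V_h=1-F_j(X^j_h),\qquad Z_h=g^{-1}\big(g(U_h)+g(V_h)\big).$$
Let $U_{1:n}<\dots<U_{n:n}$ be the ordered $U_h$, and $E_n$ their empirical distribution function. Almost surely $X^i_{n-l,n}=Q(U_{l+1:n})$.

We use two known facts (Genest and Rivest (1993); Nelsen (2006), Theorem 4.3.4; McNeil and Nešlehová (2009), Theorem 3.1). First, $g(U)/g(Z)$ is uniform on $(0,1)$ and independent of $Z$. Second,
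$$M(y):=\mathbb P(Z\le y)=y-\lambda(y),\qquad\lambda(y):=g(y)/g'_+(y),\qquad 0<y<1.$$
Convexity of $g$ and the monotone density theorem give
$$\log\frac{g(y)}{g(y')}=\int_{y'}^y\frac{dt}{\lambda(t)},\qquad\lim_{y\to0}\frac{\lambda(y)}y=a,\qquad c_0y\le\lambda(y)\le y\ \text{ on }(0,\bar y].\tag{6}$$
This holds for each $\bar y<1$, with some $c_0=c_0(\bar y)>0$. We fix $\bar y\in[1/2,1)$ with $1-\alpha\le\bar y$.

Let $M_n$ be the empirical distribution function of the variables $\hat Z_h=N_h/n$. Since $I_h\le N_h$, we have $R_l=l-\#\{h:N_h<l\}$. Hence, for $0\le y<1$,
$$\lambda_n(y):=\frac{R_{\lfloor ny\rfloor+1}}n=y-M_n(y)+e_n(y),\qquad 0<e_n(y)\le\frac1n,$$
and $\hat\Lambda_l=\int_{l/n}^{J/n}dy/\lambda_n(y)$ for $l\le J$.

For a real sequence $k\to\infty$ with $k/J\to0$, put $s=k/n$ and
$$\mathbb W_n(G)=k^{-1/2}\sum_{h=1}^n\Big\{G\Big(\frac{U_h}s,\frac{V_h}s,\frac{Z_h}s\Big)-\mathbb E\,G\Big(\frac Us,\frac Vs,\frac Zs\Big)\Big\},$$
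$$\mathbb U_n(t)=\mathbb W_n(\mathbf 1\{u\le t\}),\qquad\mathbb K_n(t)=\sqrt k\,\{M_n(st)-M(st)\}/s,$$
$$D_n=\int_s^{J/n}\frac{dy}{\lambda_n(y)}-\log\frac{\phi(\alpha)}{g(s)}.$$
For integer $k$, put also
$$H_n=\frac1k\sum_{h=1}^k\log\frac{g(U_{k+1:n})}{g(U_{h:n})}.$$
The letter $C$ denotes a constant that may change from line to line.

## S.1 Proofs

The lemmas used here are proved in Section S.2, independently of this section.

### Proof of Theorem 3.1 and Corollary 3.1

*Part i).* Take $k=m$. By (3) and (6), $\log(1/q_n)\le c_0^{-1}\log\{n(1-\alpha)/m\}$, so $m/J\to0$.

The function $G_n(y)=\int_y^{J/n}dt/\lambda_n(t)-\log(1/q_n)$ is continuous and strictly decreasing, and $G_n(s)=D_n$. By Lemma S.2,
$$G_n(s(1+t))=D_n-\rho t\,(1+o_P(1))\quad\text{uniformly in }|t|\le m^{-1/4}.$$
Lemma S.5 gives $D_n=O_P(m^{-1/2})$. With probability tending to one, $G_n$ therefore has a zero $\hat y=s\{1+aD_n+o_P(m^{-1/2})\}$, and $\hat m=\lceil n\hat y\rceil$. By (15) and Lemma S.5,
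$$\sqrt m\,(U_{\hat m+1:n}/s-1)=a\sqrt m\,D_n-\mathbb U_n(1)+o_P(1)=-\mathbb W_n(\xi)+o_P(1).\tag{7}$$
Since $1-F_i(Q(y))=y$, Lemma S.3 and Proposition 3.1 give the first claim.

Under the von Mises condition, $-Q'=1/F_i'(Q)$ is regularly varying at 0 with index $-\gamma_i-1$ (de Haan and Ferreira (2006), Corollary 1.1.10). Thus
$$Q(s(1+t))-Q(s)=-\frac{ts}{F_i'(Q(s))}\,(1+o(1))\quad\text{as }s,t\to0,$$
and (7) gives the second claim. For $\gamma_i>0$, l'Hôpital's rule yields $(1-F_i(x))/(xF_i'(x))\to\gamma_i$, which gives the third.

*The corollary.* Lemma S.2 gives $\check\rho\to\rho$ in probability, and $\sigma_\rho$ is continuous and positive on $[1,\infty)$. As in (7),
$$\sqrt m\,(U_{l_\pm+1:n}/s-1)=-\mathbb W_n(\xi)\pm c\,\sigma_\rho+o_P(1).$$
Since $Q$ is strictly decreasing, the interval covers $Q(s)$ exactly when $U_{l_-+1:n}\le s\le U_{l_++1:n}$. The result follows.

*Part ii).* Put $\hat\gamma^T=\hat\gamma_i/\hat\rho$ and
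$$\ell_n=\log\frac{g(s)}{g(m/n)},\qquad\bar r_n=\frac1k\sum_{h=1}^kr(U_{h:n})-r(U_{k+1:n}).$$
We have $\log Q=r-\gamma^T\log g$ and $\log(1/q_n)-\hat\Lambda_k=\ell_n-D_n$. This gives the exact identities
$$\hat\gamma^T-\gamma^T=\{\gamma^T(H_n-\hat\rho)+\bar r_n\}/\hat\rho,\tag{8}$$
$$\log\frac{\hat x^i_{p_n}}{x^i_{p_n}}=\gamma^T\log\frac{g(s)}{g(U_{k+1:n})}-\hat\gamma^TD_n+(\hat\gamma^T-\gamma^T)\ell_n+r(U_{k+1:n})-r(m/n).\tag{9}$$

By Assumption 3.1, the variable $k^{-1}\sum_hr_n(U_h/s)\mathbf 1\{U_h\le s\}$ has mean $\int_0^1r_n$ and variance $O(1/k)$. It differs from $k^{-1}\sum_{h\le k}r_n(U_{h:n}/s)$ by $O_P(\sqrt k)$ summands. Their arguments tend to 1 uniformly in probability, so the difference is $o_P(1)$. Likewise $r_n(U_{k+1:n}/s)=o_P(1)$. Therefore $\sqrt k\,\bar r_n=\int_0^1r_n+o_P(1)$, and (8) with Lemma S.5 yields
$$\sqrt k\,(\hat\gamma^T-\gamma^T)=\gamma^T\mathbb W_n(\zeta)+a\int_0^1r_n+o_P(1).$$

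By (6) and (15),
$$\ell_n=(\rho+o(1))L_n,\qquad\sqrt k\log\frac{g(s)}{g(U_{k+1:n})}=\rho\,\mathbb U_n(1)+o_P(1).$$
Inserting these relations and the expansion of $D_n$ from Lemma S.5 in (9), we obtain
$$\frac{\sqrt k}{\gamma_i}\log\frac{\hat x^i_{p_n}}{x^i_{p_n}}=\mathbb W_n(\xi)+L_n\mathbb W_n(\zeta)+b_n+o_P(1+L_n).$$
Lemma S.3 and Proposition 3.1 give the limit law. The bound $\sigma_{\rho,L}\le\sigma_\rho$ is the triangle inequality in $L^2(\nu)$. ∎

### Proof of Proposition 3.1

For $\rho=1$, $f_t=0$ $\nu$-almost everywhere, and both integrals equal 1. Let $\rho>1$.

*Equality of the two integrals.* Fix $w$, and write $G^\star(\theta)=\int_0^\infty G\,z^{\theta-1}dz$ for $\operatorname{Re}\theta=1/2$. Both $f_t$ and $\iota_t=\mathbf 1\{u\le t\}$ are functions of $z/t$, and $\log_+(1/u)=\int_0^1\iota_t\,dt/t$. The functions $f_1$ and $\iota_1$ are bounded with bounded support, so Fubini's theorem gives
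$$\xi^\star=\iota_1^\star-\frac{\rho f_1^\star}{1-\theta},\qquad\zeta^\star=\frac{1-\theta}\theta\,\iota_1^\star-\frac{\rho f_1^\star}\theta=\frac{1-\theta}\theta\,\xi^\star.$$
On this line $|1-\theta|=|\theta|$. Plancherel's identity gives $\int\xi^2dz=\int\zeta^2dz$, and we integrate over $w$.

*The value.* Let $\chi(x)=\int_1^\infty\pi(x/t)\,t^{-2}dt$. Then $\chi(x)=\mu([x,\infty))$ for the measure $\mu(dx)=\frac\rho{\rho+1}\min(x^{\rho-1},x^{-2})\,dx$, and
$$\xi=\mathbf 1\{u\le1\}+(\rho-1)\{\chi(u)+\chi(v)-\chi(z)\}-\frac\rho{z\vee1}.$$
Let $\xi_0$ be this expression with $\chi(v)$ replaced by $\chi(u)$. Direct integration shows that
$$-\xi_0=\omega(u)-\rho\int_u^z\omega(t)\frac{dt}t,\qquad\omega(t)=\frac{\rho-1}{\rho+1}\,t^\rho\,\mathbf 1\{t\le1\}+\frac{2\rho}{(\rho+1)t}\,\mathbf 1\{t>1\}.$$
Given $z$, the variable $E=\log(z/u)$ is exponential with rate $\rho$. For bounded $\psi$, integration by parts gives $\mathbb E\{\psi(E)-\rho\int_0^E\psi\}^2=\mathbb E\,\psi(E)^2$. The $u$-margin of $\nu$ is Lebesgue measure, so
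$$\int\xi_0^2\,d\nu=\int_0^\infty\omega^2=1+\frac{6\rho(\rho-1)}{(\rho+1)(2\rho+1)}.\tag{10}$$

By the symmetry of $\nu$ in $(u,v)$,
$$\int(\xi_0^2-\xi^2)\,d\nu=2(\rho-1)\int\big[\mathbf 1\{u\le1\}+(\rho-1)\chi(u)\big]\big[\chi(u)-\chi(v)\big]d\nu .$$
Put $t=\{(x\wedge y)/(x\vee y)\}^\rho$. By (16),
$$\int\mathbf 1\{u\le x\}\big(\mathbf 1\{u\le y\}-\mathbf 1\{v\le y\}\big)d\nu=(x\vee y)\sum_{l\ge1}\binom al t^l,$$
and the series converges absolutely on $[0,1]$. For $l\ge1$, elementary integration gives
$$\int(1\vee y)\,t^l\big|_{x=1}\,\mu(dy)=\frac1{\rho+1}\Big(\frac1l+\frac1{l+1}\Big),$$
$$\iint(x\vee y)\,t^l\,\mu(dx)\mu(dy)=\frac2{\rho+1}\Big(\frac1l-\frac1{(2\rho+1)(l+1)}\Big).$$
Consequently
$$\int(\xi_0^2-\xi^2)\,d\nu=2\,\frac{\rho-1}{\rho+1}\sum_{l\ge1}\binom al\Big(\frac{2\rho-1}l+\frac3{(2\rho+1)(l+1)}\Big).$$
The sum equals the integral in the statement. Together with (10), this proves the formula.

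*The bounds.* Since $(1+t)^a-1\ge at-a(1-a)t^2/2$, that integral is at least $(6-a+a^2)/4$. This exceeds $3\rho/(2\rho+1)=3/(2+a)$, because
$$(6-a+a^2)(2+a)=12+4a+a^2+a^3>12.$$
Hence $\sigma^2_\rho<1$. Finally, $\xi$ is a continuous function of $(z,w)$ plus a unit jump across $\{u=1\}$, so $\sigma^2_\rho>0$. ∎

### Proof of Proposition 3.2

Write $r(y)=\log\{y^{\gamma_i}Q(y)\}+\gamma^T\log\{y^{-\rho}g(y)\}$. We check Assumption 3.1 for each summand.

Regular variation with negative index gives $\sqrt k\,|A_i(n/k)|\le|\lambda_0|+o(1)$. Condition 2 then gives the required bound for the first summand. If $\lambda_0=0$, it also gives the requirement at $t_n\to1$. If $\lambda_0\ne0$, that requirement follows from the local uniformity of the assumed limit (de Haan and Ferreira (2006), Theorem 2.3.9).

For the second summand, fix a small $y$ and put $A=A_\rho(1/y)$. Condition 1 says that
$$g^{-1}\big(g(yu)+g(yv)\big)/y=(u^\rho+v^\rho)^a+O(A)\quad\text{uniformly on }[0,1]^2.$$
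For $0\le c\le2$, let $\Delta(c)=\{g^{-1}(c\,g(y))/y\}^\rho-c$. Then $\Delta(1)=0$, and
$$\Delta(c+c')=\Delta(c)+\Delta(c')+O(A),\qquad c,c'\in[0,1].$$
In particular $2\Delta(c)=\Delta(2c)+O(A)$ on $[0,1]$, and $\Delta(c)=\Delta(c-1)+O(A)$ on $[1,2]$. Thus $2\sup_{[0,1]}|\Delta|\le\sup_{[0,1]}|\Delta|+O(A)$, which gives $\sup_{[0,2]}|\Delta|=O(A)$.

It follows that $\log\{g(yt)/g(y)\}=\rho\log t+O(A)$ whenever $t\ge1/2$ and $g(yt)\le2g(y)$. Summing over dyadic steps, with $A_\rho$ nonincreasing, the error is $O(A(1+\log(1/t)))$ for all $t\le1$. Since $\sqrt k\,A_\rho(n/k)\to0$, Assumption 3.1 holds.

To compare the rates, note that (3), (6) and the definition of $k_U$ give $\log d_n\sim\rho\log(k_U/m)$. Put $K=k\vee m$. Using $\sqrt x\ge1+\frac12\log x$, we get for large $n$
$$\frac{2\sqrt K}{v_n}\ge\sqrt{K/k_U}+\log d_n\ge1+\tfrac12\log\frac K{k_U}+\tfrac12\log\frac{k_U}m\ge\tfrac12\Big(1+\log\frac Km\Big).$$
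Hence $v_n\le4v_n^*$. The last assertion is immediate from (2). ∎

### Proof of Theorem 4.1

*Part i).* Take $k=\kappa_n$. It suffices to prove the bound $O_P(\varepsilon_n)$ along any sequence of laws in $\mathcal P$, and along any subsequence on which $m/k$ converges in $[0,\infty]$. The joint law of the $(U_h,V_h)$ does not depend on the choice of $P\in\mathcal P$.

By (6), $\log Q$ is Lipschitz in $\log y$ on $(0,1/2]$, uniformly over $\mathcal P$. If $k=O(m)$, then (7) gives
$$\log(\tilde x^i_{p_n}/x^i_{p_n})=O_P(m^{-1/2}).$$

Since $\sqrt k\,(k/n)^\beta=O(1)$, we have $|r_n(t)|\le C|\log t|$ for $t$ in any bounded subset of $(0,\infty)$, uniformly over $\mathcal P$. The identities (8) and (9) do not require $k\ge m$. If $m=O(k)$, they give, as before,
$$\log(\hat x^i_{p_n}/x^i_{p_n})=O_P\big((1+|\log(k/m)|)/\sqrt k\big).$$

These two bounds settle the case where $m/k$ has a finite positive limit. If $m/k\to\infty$, then $\hat m/m\to1$ in probability, so (4) is selected with probability tending to one. If $m/k\to0$, the event $\hat m\ge k$ implies $D_n+1/R_k>\ell_n$. Since $\ell_n\to\infty$, this event has vanishing probability, and (5) is selected.

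*Part ii).* By Bernstein's theorem, $\phi^{-1}(t)=\mathbb Ee^{-tS}$ for some random variable $S>0$. Given $S$, let $Y_1,\dots,Y_d$ be independent exponential variables with rate $S$. The vector $(\phi^{-1}(Y_l))_{l\le d}$ has uniform margins and generator $\phi$ (Marshall and Olkin (1988)). In particular $Y_i=g(U)$ with $U$ uniform.

For a small constant $c_1>0$, put
$$K=e\,(\kappa_n\vee m),\qquad y_n=K/n,\qquad t_0=g(y_n),\qquad\epsilon=c_1K^{-1/2},\qquad\gamma=\gamma_-/\rho.$$
Then $y_n\to0$, $\epsilon\to0$ and $\epsilon\le c_1y_n^\beta$. Let $T(t)=t_0(t/t_0)^{1/(1-\epsilon)}$ for $t\le t_0$, and $T(t)=t$ otherwise. Define $P_0$ by $X_i=Y_i^{-\gamma}$ and $P_1$ by $X_i=T(Y_i)^{-\gamma}$. Under both laws, $X_l=1/Y_l$ for $l\neq i$.

Under $P_0$, $r=0$ with $\gamma_i=\gamma_-$. Under $P_1$, with $\gamma_i=\gamma_-/(1-\epsilon)$,
$$r(y)=\text{const}+\frac{\gamma\epsilon}{1-\epsilon}\log_+\frac{g(y)}{t_0}.$$
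By (6), $|r(y)-r(y')|\le2\gamma c_0^{-1}\epsilon\,\mathbf 1\{y>y_n\}\log(y/y')$ for $y'<y\le1/2$. Both laws therefore belong to $\mathcal P$ when $c_1$ is small and $n$ is large. The logarithms of the two targets differ by
$$\frac{\gamma\epsilon}{1-\epsilon}\log\frac{g(y_n)}{g(m/n)}\ge\gamma\epsilon\log\frac Km=\gamma c_1e^{-1/2}\varepsilon_n.\tag{11}$$

Revealing $S$ can only increase the Kullback–Leibler divergence. Given $S$, the variable $X_i^{-1/\gamma}$ has hazard rate $S$ under $P_0$ and $S\eta(t)$ under $P_1$, where $\eta=(T^{-1})'$. The other coordinates are conditionally independent of it and unchanged. Hence
$$\mathrm{KL}(P_0,P_1)\le\mathbb E\Big[-\log\eta(Y_i)+S\int_0^{Y_i}(\eta-1)\Big]=\mathbb E\big[\eta(Y_i)-1-\log\eta(Y_i)\big].$$
Here $\eta(t)=(1-\epsilon)(t/t_0)^{-\epsilon}$ for $t<t_0$, and $\eta(t)=1$ for $t>t_0$. By (6),
$$|\log\eta(g(U))|\le\epsilon\{2+c_0^{-1}\log(y_n/U)\}\mathbf 1\{U\le y_n\}.$$
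The inequality $e^x-1-x\le x^2e^{|x|}$ now gives $n\,\mathrm{KL}(P_0,P_1)\le Cn\epsilon^2y_n=Cc_1^2$.

For small $c_1$, Pinsker's inequality shows that the two sample laws are at total variation distance at most $1/2$. Any estimator therefore misses its target by at least half the gap (11) with probability at least $1/4$ under one of the two laws. ∎

### Proof of Theorem 4.2

Choose $n_1<n_2<\cdots$ such that $m_{n_l}<1$ and $m_{n_l}\to0$. Put $s_l=m_{n_l}/n_l$ and $t_l=\sqrt{m_{n_l}}/n_l$. Passing to a subsequence, we may assume that $t_{l+1}<s_l$.

Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $\epsilon\in\{0,1\}^{\mathbb N}$, define
$$\log Q_\epsilon(y)=-\gamma_i\log y+\sum_l\epsilon_l\,\vartheta\Big(\frac{\log(t_l/y)}{\log(t_l/s_l)}\Big).$$
The summands vary on disjoint intervals, and $t_l/s_l\to\infty$. So $G(x)=\log Q_\epsilon(e^{-x})$ satisfies $G'\to\gamma_i$ and $G''\to0$. The von Mises condition holds, since $\{(1-F_i)/F_i'\}'=G'+G''/G'$ at the point $e^{G(x)}$.

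Set $X^i_h=Q_\epsilon(U_h)$, and keep the copula and the other margins fixed. Switching $\epsilon_l$ changes $\log x^i_{p_{n_l}}$ by 1. It leaves the sample of size $n_l$ unchanged unless some $U_h<t_l$, an event of probability at most $n_lt_l\to0$.

Let $\Pi_l(\epsilon)$ be the probability that $|\log(\check x_{n_l}/x^i_{p_{n_l}})|\ge1/2$. If the $\epsilon_l$ are independent fair coins, the previous paragraph gives $\mathbb E\,\Pi_l(\epsilon)\ge(1-n_lt_l)/2$. By Fatou's lemma, $\limsup_l\Pi_l(\epsilon)\ge1/2$ for some $\epsilon$. ∎

## S.2 Auxiliary results

### S.2.1 Kendall's process near the upper endpoint

The function $M$ may have jumps, so we work with integrated quantities. Given $(U_h,V_h)$, the variable $n\hat Z_h-1$ is binomial with parameters $n-1$ and $Z_h$. Also $Z_h\ge U_h$. For $\tau\ge1/n$, this gives
$$\mathbb E\big[(\hat Z_h-Z_h)^2\mid U_h,V_h\big]\le3\tau/n\quad\text{on }\{Z_h\le2\tau\},\tag{12}$$
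$$\mathbb P(\hat Z_h\le\tau,\ Z_h>2\tau)\le\mathbb Ee^{-nZ_h/8}\le8/n.\tag{13}$$
For (13), note that $n\hat Z_h$ conditionally dominates a binomial $(n,Z_h)$ variable, and apply Chernoff's bound.

**Lemma S.1.** *For all $\tau>0$, $\ \mathbb E\int_0^\tau|M_n-M|\le C\tau^{3/2}n^{-1/2}$. Equivalently, $\mathbb E\int_0^t|\mathbb K_n|\le Ct^{3/2}$ for all $t>0$.*

*Proof.* If $\tau<1/n$, then $M_n=0$ on $[0,\tau]$, and the claim follows from $M(y)\le y$.

Otherwise, let $M_n^0$ be the empirical distribution function of the $Z_h$. Then $\mathbb E|M_n^0(y)-M(y)|\le\sqrt{y/n}$. By (12) and (13),
$$\mathbb E\int_0^\tau|M_n-M_n^0|\le\mathbb E|\hat Z_1\wedge\tau-Z_1\wedge\tau|\le2\tau\sqrt{3\tau/n}+8\tau/n.\qquad∎$$

**Lemma S.2.** *Let $l_n\to\infty$ and $y_n\to0$. Then*
$$\sup_{l_n/n\le y\le\bar y}\frac y{\lambda_n(y)}=O_P(1),\qquad\sup_{l_n/n\le y\le y_n}\Big|\frac{\lambda_n(y)}y-a\Big|=o_P(1).$$

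*Proof.* Put $\delta_n=\sup_{y\ge l_n/n}y^{-2}\int_0^{2y}|M_n-M|$. Lemma S.1, applied on dyadic blocks, gives $\mathbb E\delta_n\le C\sum_{l\ge0}(2^ll_n)^{-1/2}\to0$.

Fix a small $\epsilon>0$ and let $l_n/n\le y\le\bar y$. Averaging the monotone function $M_n$ over $[y-\epsilon y,y]$ and over $[y,y+\epsilon y]$ yields
$$M(y-\epsilon y)-y\delta_n/\epsilon\le M_n(y)\le M(y+\epsilon y)+y\delta_n/\epsilon.$$
Therefore
$$\lambda(y+\epsilon y)-(\epsilon+\delta_n/\epsilon)y\le\lambda_n(y)\le\lambda(y-\epsilon y)+(\epsilon+\delta_n/\epsilon+1/l_n)y.$$
Both claims follow from (6), since $\epsilon$ is arbitrarily small. ∎

Put $\Gamma_n(y)=y^2/\{\lambda(y)\lambda_n(y)\}$. By Lemma S.2, $\Gamma_n$ is uniformly $O_P(1)$ on the first range and uniformly $\rho^2+o_P(1)$ on the second. Moreover,
$$\frac1{\lambda_n(y)}-\frac1{\lambda(y)}=\Gamma_n(y)\,\frac{M_n(y)-M(y)-e_n(y)}{y^2}.\tag{14}$$

### S.2.2 Linearization

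The process $\mathbb U_n$ converges weakly on $[0,2]$ to Brownian motion (de Haan and Ferreira (2006), Chapter 5). Let $l=k+O_P(\sqrt k)$ be a random integer. Then $U_{l+1:n}/s\to1$ in probability, and evaluating $\mathbb U_n$ at this point gives
$$\sqrt k\,(U_{l+1:n}/s-1)=(l-k)/\sqrt k-\mathbb U_n(1)+o_P(1).\tag{15}$$

**Lemma S.3.** *Let $G=\mu_1([u,\infty))+\mu_2([v,\infty))+\mu_3([z,\infty))$, where the $\mu_l$ are signed Radon measures on $(0,\infty)$ with $\|G\|:=\sum_l\int\sqrt t\,|\mu_l|(dt)<\infty$. Then*
$$\operatorname{Var}\mathbb W_n(G)\le\|G\|^2\qquad\text{and}\qquad\mathbb W_n(G)\xrightarrow dN\Big(0,\int G^2d\nu\Big).$$
*This applies to all linear combinations of $\xi$ and $\zeta$.*

*Proof.* Each of $U,V,Z$ is at most $st$ with probability at most $st$. Minkowski's inequality gives the variance bound, and likewise $\int G^2d\nu\le\|G\|^2$. By approximation, we may assume that the $\mu_l$ have compact support.

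We have $M(sy)/s\to(1-a)y$. Regular variation of $g$ gives
$$s^{-1}\mathbb P(U\le sx,V\le sy)\to x+y-(x^\rho+y^\rho)^a=\nu\{u\le x,v\le y\}.\tag{16}$$
For $\rho>1$, the last equality holds because $(u^\rho,v^\rho)$ has density $a(1-a)(x+y)^{a-2}$ under $\nu$. Next,
$$s^{-1}\mathbb P(U\le sx,Z\le sy)=\int_{(0,y]}\Big(1\wedge\frac{g(sx)}{g(sz)}\Big)\frac{dM(sz)}s\to\nu\{u\le x,z\le y\},$$
and the same holds with $V$ in place of $U$. By dominated convergence, $s^{-1}\mathbb EG^2\to\int G^2d\nu$, while $\mathbb EG=O(s)$. The summands of $\mathbb W_n(G)$ are uniformly $O(k^{-1/2})$, so Lindeberg's theorem applies.

For the last assertion, note that $\pi(u/t)=\mathbb P(u\le tW^a)$ for a uniform variable $W$. Hence $\|\int\omega(t)f_t\,dt\|\le4\int|\omega(t)|\sqrt t\,dt$. ∎

**Lemma S.4.** *Let $\omega(t)=t^{-2}\mathbf 1\{t>1\}$ or $\omega(t)=t^{-1}\mathbf 1\{t\le1\}$. Then*
$$\int\omega\,\mathbb K_n=\mathbb W_n\Big(\int\omega(t)f_t\,dt\Big)+o_P(1).$$
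*Moreover $\mathbb E\int\omega|\mathbb K_n|\le C$, and the part of this expectation coming from outside $[1/T,T]$ is at most $CT^{-1/2}$.*

*Proof.* Consider the norm $\sum_{l\in\mathbb Z}2^{3l/2}\sup_{(2^l,2^{l+1}]}|\omega|$. By Lemmas S.1 and S.3, a constant multiple of this norm bounds both $\mathbb E\int|\omega\,\mathbb K_n|$ and $\mathbb E|\mathbb W_n(\int\omega f_t\,dt)|$. This proves the second assertion.

Both weights are limits, in this norm, of linear combinations of indicators $\mathbf 1_{(0,t]}$. It therefore suffices to treat one such indicator. Put $\tau=ts$, so that $n\tau\to\infty$ and $\tau/n=o(\tau^{3/2}n^{-1/2})$. We have $\int_0^\tau M_n=n^{-1}\sum_h(\tau-\hat Z_h)_+$.

*Step 1: expansion of the summands.* Write
$$(\tau-\hat Z_h)_+=(\tau-Z_h)_+-(\hat Z_h-Z_h)\mathbf 1\{Z_h\le\tau\}+\Delta_h.$$
Then $0\le\Delta_h\le|\hat Z_h-Z_h|$, and $\Delta_h=0$ unless $|\hat Z_h-Z_h|\ge|Z_h-\tau|$. On $\{Z_h>2\tau\}$ we have $\Delta_h\le\tau\mathbf 1\{\hat Z_h\le\tau\}$.

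Fix $\epsilon\in(0,1)$. We split according to whether $|Z_h-\tau|\le\epsilon\tau$, or $|Z_h-\tau|>\epsilon\tau$ with $Z_h\le2\tau$, or $Z_h>2\tau$. In the second case, $\Delta_h\le(\hat Z_h-Z_h)^2/(\epsilon\tau)$. By (12), (13) and $M(y)/y\to1-a$,
$$\mathbb E\Delta_h\le(2\epsilon+o(1))\,\tau\sqrt{3\tau/n}+\frac{6\tau}{\epsilon n}+\frac{8\tau}n.$$
Since $\epsilon$ is arbitrary, $\mathbb E\Delta_h=o(\tau^{3/2}n^{-1/2})$.

*Step 2: Hoeffding projection.* The average of $(\hat Z_h-Z_h)\mathbf 1\{Z_h\le\tau\}$ equals $n^{-2}\sum_{h,h'}\Theta_{hh'}$, where
$$\Theta_{hh'}=\mathbf 1\{Z_h\le\tau\}\big(\mathbf 1\{U_{h'}\le U_h\text{ or }V_{h'}\le V_h\}-Z_h\big).$$
The diagonal contributes $O_P(\tau/n)$. For $h\ne h'$, we have $\mathbb E[\Theta_{hh'}\mid U_h,V_h]=0$ and $\mathbb E\Theta_{hh'}^2\le\tau^2$. The degenerate part of the Hoeffding decomposition thus has second moment at most $2\tau^2/n^2$.

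It remains to compute the projection on observation $h'$. Let $g(z)=g(u)+g(v)$. Given $Z=y$, the probability of $\{U\ge u\text{ or }V\ge v\}$ is
$$\Big(1-\frac{g(u)}{g(y)}\Big)_++\Big(1-\frac{g(v)}{g(y)}\Big)_+-\Big(1-\frac{g(z)}{g(y)}\Big)_+,$$
because $g(U)/g(Z)$ is uniform and independent of $Z$. Up to centring, the projection is therefore $\Psi_\tau(U_{h'})+\Psi_\tau(V_{h'})-\Psi_\tau(Z_{h'})$, where
$$\Psi_\tau(x)=\int_{(0,\tau]}\Big(1-\frac{g(x)}{g(y)}\Big)_+dM(y).$$
Multiplying by $\sqrt k/s^2$, Steps 1 and 2 give
$$\int_0^t\mathbb K_n=\mathbb W_n\Big((t-z)_+-\frac{\Psi_\tau(su)+\Psi_\tau(sv)-\Psi_\tau(sz)}s\Big)+o_P(1).$$

*Step 3: passage to the limit.* Regular variation of $g$ and $M(sy)/s\to(1-a)y$ give
$$\Psi_\tau(sx)/s\to(1-a)\int_0^t\pi(x/y)\,dy\quad\text{for every }x\ge0.$$
These functions are monotone and vanish for $x>t$, and the limit is continuous. The convergence is therefore uniform. Replacing each of the three terms by its limit changes $\mathbb W_n$ by a centred variable of variance $t\cdot o(1)$. The resulting function is $\int_0^tf_y\,dy$. ∎

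### S.2.3 Expansions of the estimators

**Lemma S.5.** *Let $k\to\infty$ and $k/J\to0$. Then*
$$\sqrt k\,D_n=\rho^2\,\mathbb W_n\Big(\int_1^\infty f_t\,\frac{dt}{t^2}\Big)+o_P(1).$$
*For integer $k$, we also have $\hat\rho\to\rho$ in probability and*
$$\sqrt k\,(H_n-\hat\rho)=\rho\,\mathbb W_n(\zeta)+o_P(1).$$

*Proof.* By (6), $\log\{\phi(\alpha)/g(s)\}=\int_s^{J/n}dy/\lambda(y)+O(1/J)$. Hence (14) gives
$$\sqrt k\,D_n=\int_1^{J/k}\Gamma_n(st)\,\mathbb K_n(t)\,\frac{dt}{t^2}+O_P(k^{-1/2}).$$
On $[1,T]$, $\Gamma_n(st)\to\rho^2$ uniformly in probability. Beyond $T$, we use $\Gamma_n=O_P(1)$ and the tail bound of Lemma S.4. Letting $T\to\infty$ and applying Lemma S.4 proves the first claim.

Put $\rho_k=s^{-1}\int_0^sy\,dy/\lambda(y)$, which tends to $\rho$. We have
$$\hat\rho=\frac1s\int_0^s\frac{y+e_n(y)}{\lambda_n(y)}\,dy.$$
Let $l_n=\lfloor k^{1/5}\rfloor$. Since $R_l\ge1$, the interval $(0,l_n/n)$ contributes $O(l_n^2/k)=o(k^{-1/2})$ to both $\hat\rho$ and $\rho_k$. On the remaining interval we use (14), where the terms containing $e_n$ contribute $O_P(k^{-1}\log k)$. By Lemmas S.2 and S.4,
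$$\sqrt k\,(\hat\rho-\rho_k)=\int_{l_n/k}^1\Gamma_n(st)\,\mathbb K_n(t)\,\frac{dt}t+o_P(1)=\rho^2\,\mathbb W_n\Big(\int_0^1f_t\,\frac{dt}t\Big)+o_P(1).\tag{17}$$

Finally, (6) gives $H_n=s^{-1}\int_0^{U_{k+1:n}}E_n(y)\,dy/\lambda(y)$. Therefore
$$\sqrt k\,(H_n-\rho_k)=\int_0^1\mathbb U_n(t)\frac s{\lambda(st)}\,dt+\frac{\sqrt k}s\int_s^{U_{k+1:n}}\frac{E_n(y)}{\lambda(y)}\,dy.$$
Since $\mathbb E|\mathbb U_n(t)|\le\sqrt t$, the first term is $\rho\int_0^1\mathbb U_n(t)\,dt/t+o_P(1)$. In the second term, the integrand tends uniformly to $\rho$ in probability. By (15), this term is $-\rho\,\mathbb U_n(1)+o_P(1)$. Subtracting (17) completes the proof. ∎
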